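# A formulation with logarithmic budget gap for the distance-based critical node problem in minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-based critical node problem asks which nodes to delete, within a budget, so as to minimize the total cost of the node pairs that stay within distance $k$. Salemi and Buchanan proved that the thin, path-like, and recursive formulations give the same LP bound under hop-based distances and nonnegative costs. We introduce a *hub formulation* that is never weaker under these assumptions. On graphs that exclude a fixed minor, it has polynomial size for every fixed $k$, and some deletion set comes within a factor $1+\varepsilon$ of its LP bound while using $O(\log k)$ times the budget, for any fixed $\varepsilon>0$. The three earlier formulations need $\Omega(k)$ times the budget, even on outerplanar graphs. On graphs of bounded treewidth with $k$ unrestricted, the budget factor drops from $\Omega(n)$ to $O(\log n\log\log n)$ at polynomial size, and to $O(\log\log n)$ at quasi-polynomial size. Some restriction on the graph is necessary: on general graphs, no cost-independent linear formulation of polynomial size has a budget factor below $k+1$.

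**Key words:** critical node; distance constraint; extended formulation; integrality gap; graph minor; weak coloring number

## 1. Introduction

A network can stay connected and still fail its users, because the routes that remain are too long. The distance-based critical node problem (DCNP) looks for the most damaging failure of this kind. Given a budget, it deletes nodes so that the pairs still joined by a path of length at most $k$ have minimum total cost.

Salemi and Buchanan (2022) compare three integer programs for the DCNP: their thin and path-like formulations, and the recursive formulation of Veremyev et al. (2015). Their main result is that, under hop-based distances, the three LP relaxations have the same partial dominant. So all three give the same bound when costs are nonnegative. This leaves open how good the common bound is, and whether a small formulation can do substantially better.

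The usual ratio of integer optimum to LP optimum cannot answer this, since it is infinite already for a triangle. We therefore ask how much the budget must grow before some deletion set nearly attains the LP bound. For the three known formulations, this *budget factor* is $\Theta(k)$, even on outerplanar graphs.

In this paper, we give a formulation whose budget factor is $O(\log k)$ on every class of graphs that excludes a fixed minor. It allows arbitrary nonnegative costs and positive integer edge weights, and it implies all connector inequalities of the thin formulation. Its size on these classes is polynomial for fixed $k$. On planar graphs, the size is linear in the number of variables of the thin formulation, again for fixed $k$. We also show that no such improvement is possible on general graphs with cost-independent linear formulations of polynomial size.

The formulation assigns each vertex a short list of *hubs*, chosen so that every short path contains a common hub of its ends. It then convexifies the distances to the hubs jointly. Sampling from an LP solution a logarithmic number of times makes nearly all hub distances large enough. The key step is to show that the remaining failures can be repaired locally, so that the loss depends on the length of the lists and not on the number of pairs.

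**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 introduces the hub formulation and states our results on its strength. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. We conclude in Section 6.

## 2. Background and Related Work

### 2.1. Notation and Terminology

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Throughout, the edge weights $w_e$ and the threshold $k$ are positive integers. Distances are *hop-based* if all weights are one. A path is *short* if its length is at most $k$; a short path thus has at most $k$ edges. The set of pairs joined by a short path is $E^k$.

Each vertex has a deletion cost $a_v\ge0$, and each pair $e\in E^k$ has a connection cost $c_e\ge 0$. For $D\subseteq V$, let $y^D$ be its characteristic vector. Let $x^D_e=1$ if the pair $e$ is joined by a short path in $G-D$, and let $x^D_e=0$ otherwise. The DCNP with budget $b$ is

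$$\mathrm{OPT}(b):=\min\{c^Tx^D \mid D\subseteq V,\ a^Ty^D\le b\}.$$

We write $y(S):=\sum_{v\in S}y_v$, and we identify a path with its vertex set when convenient.

### 2.2. Formulations for the DCNP

Let THIN, PATH, and R be the LP feasible regions of the thin, path-like, and recursive formulations. The *partial dominant* $P^{\uparrow_x}$ of a polyhedron $P$ consists of the points obtained from $P$ by increasing $x$ coordinates. By Lemma 9 of Salemi and Buchanan (2022), $\mathrm{THIN}^{\uparrow_x}$ is described by $a^Ty\le b$, $x\ge0$, $0\le y\le 1$, and the connector inequalities

$$x_e+y(P)\ge1\qquad\text{for all } e=\{i,j\}\in E^k\text{ and all short } i,j\text{-paths }P. \tag{1}$$

Their Theorem 1 states that $\mathrm{THIN}\subseteq\operatorname{proj}_{x,y}\mathrm{PATH}$, and that the projection of R is incomparable with both. Their Theorem 2 states that, for hop-based instances,

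$$\mathrm{THIN}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm{PATH}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm R^{\uparrow_x}. \tag{2}$$

Alozie et al. (2021) also study path-based models. Khoshbakhtian et al. (2023) give polyhedral results for $k=1$ and aggregated inequalities for $k=2$. Croella et al. (2026) strengthen big-M models for a related problem whose objective is a sum of distances. We know of no earlier DCNP formulation with a budget factor $o(k)$ on planar graphs.

The case of a single costly pair is the length-bounded cut problem. Baier et al. (2010) study its flow-cut gap, and Lee (2017) proves $\Omega(k)$ hardness of approximation for the vertex version under the Unique Games Conjecture. Exact algorithms based on treewidth are known for a bounded number of terminals (Dvořák and Knop 2018, Kolman 2018). In the DCNP, every pair may carry a cost, and the problem is NP-hard even on stars. Lifted LPs over tree decompositions have been used with arbitrary demand pairs for sparsest cut (Gupta et al. 2013).

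### 2.3. The Budget Factor

By a *formulation* for $(G,w,k)$ we mean a linear system in $x$, $y$, and auxiliary variables with the following properties. It does not depend on $(a,b,c)$, it implies $x\ge0$ and $0\le y\le1$, and its projection contains $(x^D,y^D)$ for every $D\subseteq V$. Its *size* is its number of variables and constraints. Appending $a^Ty\le b$ and minimizing $c^Tx$ gives the bound $\mathrm{LP}(b)$. The three formulations above are of this kind.

**Definition 1.** A formulation has an *$(\alpha,\beta)$-guarantee* if $\mathrm{OPT}(\beta b)\le\alpha\,\mathrm{LP}(b)$ for all nonnegative $a$, $b$, and $c$. We call $\beta$ the *budget factor*.

**Remark 1.** For every $\varepsilon>0$, the thin formulation has a $\big(1+\varepsilon,\ (1+1/\varepsilon)(k+1)\big)$-guarantee. To see this, put $\gamma=\varepsilon/(1+\varepsilon)$ and delete the vertices with $y_v\ge\gamma/(k+1)$. By (1), every pair that stays close has $x_e>1-\gamma$.

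### 2.4. Hubs and Overlays

Fix a linear order $\prec$ on $V$.

**Definition 2.** A *hub path* from $v$ to $h$ is a short $v,h$-path whose least vertex is $h$. If one exists, then $h$ is a *hub* of $v$. The set of hubs of $v$, which contains $v$, is $\mathrm{Hub}(v)$. Let $W:=\max_v|\mathrm{Hub}(v)|$.

Under hop-based distances, the smallest $W$ over all orders is the weak $k$-coloring number of Kierstead and Yang (2003). Larger edge weights can only remove hubs. Recording distances through hubs is the idea behind the 2-hop labels of Cohen et al. (2003), and Dvořák (2013) used weak coloring numbers to approximate distance domination. We need the following bounds.

**Fact 1 (van den Heuvel et al. 2017).** Every planar graph has an order with $W\le\binom{k+2}{2}(2k+1)$. For $r\ge4$, every $K_r$-minor-free graph has an order with $W\le\binom{k+r-2}{r-2}(r-3)(2k+1)$.

The next notion is a slightly relaxed form of the neighborhood overlays of Dvořák (2018), which generalize the layering technique of Baker (1994).

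**Definition 3.** An *overlay* of $G$ consists of a graph $H$, a homomorphism $f:H\to G$, and a *root* $\tilde v\in f^{-1}(v)$ for each $v\in V$. Every path of $G$ that starts at $v$ and has at most $k$ edges must be the image of a path of $H$ that starts at $\tilde v$, called its *lift*. An *overlay system* is a nonempty list of overlays in which, for each $v\in V$, the average of $|f^{-1}(v)|$ is at most 2.

For example, $G$ by itself is an overlay system.

**Fact 2 (Dvořák 2018).** For all $r$ and $k$ there is a constant $t$ such that every $K_r$-minor-free graph has an overlay system of polynomial total size whose graphs have treewidth at most $t$.

Finally, we use the junction tree description of a convex hull.

**Fact 3 (see Wainwright and Jordan 2008, Kolman and Koutecký 2015).** Let $H$ have treewidth at most $t$. Suppose each vertex has at most $\Lambda$ possible labels, and each edge forbids some pairs of labels. Then the convex hull of the incidence vectors of feasible labelings has an extended formulation of size $O\big((t+1)\,|V(H)|\,\Lambda^{t+1}\big)$.

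## 3. A New Formulation

### 3.1. The Hub Formulation

Fix an order and an overlay system.

**Definition 4.** A *label* $\lambda$ of a vertex $v$ consists of a mark, *deleted* or *intact*, and a value $\lambda(h)\in\{0,1,\dots,k,\infty\}$ for each $h\in\mathrm{Hub}(v)$, with $\lambda(v)=0$. Labels $\lambda,\lambda'$ of adjacent vertices $v,v'$ are *compatible* if the following condition holds, and also holds with the roles of $v$ and $v'$ exchanged:

> if $\lambda$ is intact, $h\in\mathrm{Hub}(v)\cap\mathrm{Hub}(v')$, and $\lambda'(h)+w_{vv'}\le k$, then $\lambda(h)\le\lambda'(h)+w_{vv'}$.

A vertex has at most $(k+2)^W$ labels. A *labeling* of an overlay $(H,f)$ gives each $z\in V(H)$ a label of $f(z)$, so that adjacent vertices receive compatible labels. Different copies of the same vertex may receive different labels. Let $\mathrm{LAB}(H,f)$ be the convex hull of the incidence vectors of these labelings.

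The formulation has a variable $p_{v\lambda}$ for each vertex $v$ and each of its labels $\lambda$. We write $p_v$ for the vector of these variables at $v$. The variable $u^s_{vh}$ indicates that the label of $v$ has value at most $s$ at the hub $h$.

$$
\begin{aligned}
\min\ & c^Tx &&&&\text{(3a)}\\
& a^Ty\le b &&&&\text{(3b)}\\
& (p_{f(z)})_{z\in V(H)}\in \mathrm{LAB}(H,f) &&\text{for each overlay }(H,f) &&\text{(3c)}\\
& y_v=\textstyle\sum_{\lambda\text{ deleted}}p_{v\lambda} && v\in V &&\text{(3d)}\\
& u^s_{vh}=\textstyle\sum_{\lambda:\,\lambda(h)\le s}p_{v\lambda} && h\in\mathrm{Hub}(v),\ 0\le s\le k &&\text{(3e)}\\
& u^{s+s'}_{vh}\ge u^s_{vg}+u^{s'}_{gh}-1 && g,h\in\mathrm{Hub}(v),\ h\in\mathrm{Hub}(g),\ s+s'\le k &&\text{(3f)}\\
& x_e\ge u^s_{ih}+u^{k-s}_{jh}-1-y_h && e=\{i,j\}\in E^k,\ h\in\mathrm{Hub}(i)\cap\mathrm{Hub}(j),\ 0\le s\le k &&\text{(3g)}\\
& x\ge0. &&&&\text{(3h)}
\end{aligned}
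$$

Constraints (3c) are written out using Fact 3. Constraints (3f) join two hub paths end to end, and constraints (3g) join two hub paths at a common intact hub. Let HUB be the feasible region of (3). The integer program also requires $y$ to be binary.

**Lemma 1.** *Let $P$ be a hub path from $v$ to $h$, and consider its lift in a labeled overlay. If every vertex of the lift, except perhaps the last, is marked intact, then the label $\lambda$ of $\tilde v$ satisfies $\lambda(h)\le\operatorname{length}(P)$.*

*Proof.* The vertex $h$ is a hub of every vertex of $P$, and the last vertex of the lift has value 0 at $h$. Move backward along the lift and apply compatibility at each edge. This is allowed because every partial length is at most $k$. □

**Proposition 1.** *For every $D$ within the budget, $(x^D,y^D)\in\operatorname{proj}_{x,y}\mathrm{HUB}$. Moreover, $\operatorname{proj}_{x,y}\mathrm{HUB}\subseteq\mathrm{THIN}^{\uparrow_x}$. In particular, the hub formulation is correct for nonnegative connection costs.*

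*Proof.* For $h\in\mathrm{Hub}(v)$, let $d_D(v,h)$ be the least length of a hub path $P$ from $v$ to $h$ with $(P\setminus\{h\})\cap D=\emptyset$. Set $d_D(v,h)=\infty$ if there is no such path. Give $v$ and all its copies the values $d_D(v,\cdot)$, and mark them deleted exactly when $v\in D$.

These labels are compatible. Indeed, suppose $v\notin D$ and $h$ is a common hub of $v$ and a neighbor $v'$. Then $h\preceq v$. Putting $v$ in front of a path that attains $d_D(v',h)$ gives a walk with least vertex $h$ that avoids $D\setminus\{h\}$, and this walk contains the required path. So (3c)–(3e) hold.

For (3f), only the case $u^s_{vg}=u^{s'}_{gh}=1$ needs checking. Concatenate the two paths. The resulting walk has length at most $s+s'$ and least vertex $h$. It avoids $D\setminus\{h\}$, since either $g=h$ or the second path shows that $g\notin D$. Hence $u^{s+s'}_{vh}=1$.

The right side of (3g) is positive only if $h\notin D$ and both $u$ variables equal one. In that case $G-D$ has an $i,j$-walk of length at most $k$, so $x^D_e=1$.

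Now take any point of HUB. Constraints (3c) and (3d) give $0\le y\le1$. Fix an overlay. By (3c), there is a random labeling in which the label of each vertex $z$ has distribution $p_{f(z)}$. By Lemma 1 and the union bound, every hub path $P$ from $v$ to $h$ of length at most $s$ satisfies

$$u^s_{vh}\ge1-y(P\setminus\{h\}).$$

Let $P$ be a short $i,j$-path. Split it at its least vertex $h$ into hub paths $P_i$ and $P_j$, and let $s$ be the length of $P_i$. Then (3g) gives

$$x_{\{i,j\}}\ge1-y(P_i\setminus\{h\})-y(P_j\setminus\{h\})-y_h=1-y(P),$$

which is (1). □

**Remark 2.** To allow negative connection costs, add a layered flow in the style of Gouveia (1998) for each pair $e=\{i,j\}$. The network has nodes $(v,s)$ for $0\le s\le k$, and arcs from $(v,s)$ to $(v',s+w_{vv'})$. Require a flow of value $x_e$ from $(i,0)$ to the copies of $j$, such that the total flow visiting the copies of each vertex $v$ is at most $1-y_v$.

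Integer solutions remain feasible, by routing along a surviving short path. Every flow path meets every length-$k$ $i,j$-separator $S$, so $x_e\le|S|-y(S)$. These are the remaining constraints of the thin formulation, and $S=\{i\}$ gives $x_e\le1$. The enlarged formulation therefore projects into THIN itself. Under hop-based distances, appending R as well makes it at least as strong as all three full formulations, with only polynomial growth in size.

### 3.2. Formulation Strength

Our main result extends (2) by an inclusion and replaces the factor $k+1$ of Remark 1 by $O(\log W)$.

**Theorem 1.** *For every graph with positive integer edge weights, every order, every overlay system, and every $\varepsilon>0$, the hub formulation has a*

$$\big(1+\varepsilon,\ (1+1/\varepsilon)(48\ln W+20)\big)\text{-guarantee}.$$

*If distances are hop-based, then*

$$\operatorname{proj}_{x,y}\mathrm{HUB}\subseteq\mathrm{THIN}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm{PATH}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm R^{\uparrow_x}.$$

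**Theorem 2.** *Fix $\varepsilon>0$. Let $k\ge2$, and let the edge weights be positive integers. In each case below, there is a formulation that implies (1) and has a $(1+\varepsilon,\beta)$-guarantee.*

| | Graphs | Size | $\beta$ |
|---|---|---|---|
| (a) | $K_r$-minor-free | polynomial for fixed $r$ and $k$ | $O(r\log k)$ |
| (b) | planar | $2^{O(k^4\log k)}\,n+O(k^4\lvert E^k\rvert)$ | $O(\log k)$ |
| (c) | bounded treewidth | $n^{O(\log k)}$ | $O(\log\log n)$ |
| (d) | bounded treewidth | $(nk)^{O(1)}$ | $O(\log n\log\log n)$ |

Under hop-based distances we may assume $k<n$, so the size in (c) is quasi-polynomial and the size in (d) is polynomial. The earlier formulations fall far short of these bounds. Note that outerplanar graphs are planar and have treewidth at most two.

**Theorem 3.** *Let distances be hop-based, let $k\ge23$, and let $\alpha\ge1$.*

1. *There is an outerplanar graph on which none of the thin, path-like, and recursive formulations has an $(\alpha,(k-22)/20)$-guarantee. The failure occurs with unit connection costs.*
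2. *There is an outerplanar graph with $n=\Theta(k)$ vertices on which every $(\alpha,\beta)$-guarantee for these formulations has $\beta=\Omega(n)$.*

The last result shows that we can drop neither the restriction on the graph nor the increase in the budget.

**Theorem 4.** *Let distances be hop-based, and fix $k$ and $\beta<k+1$. No family of polynomial-size formulations has an $(\alpha,\beta)$-guarantee on all graphs, even if $\alpha$ may depend on the graph. If $k\ge2$ and $\beta<2$, the same is true on stars.*

Letting $\varepsilon$ grow in Remark 1, we see that the three formulations in (2) approach the best budget factor possible at polynomial size on general graphs.

## 4. Rounding the Hub Formulation

### 4.1. Sampling

Fix a point of HUB.

**Definition 5.** Let $\kappa\ge1$. A *$\kappa$-sample* is a random set $D\subseteq V$ together with random values $\delta(v,h)\in\{0,\dots,k,\infty\}$, for $h\in\mathrm{Hub}(v)$, such that:

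- (S1) $\Pr[v\in D]\le\kappa y_v$ for all $v$;
- (S2) $\Pr[\delta(v,h)\le s]=u^s_{vh}$ for $0\le s\le k$;
- (S3) in every outcome, each hub path $P$ from $v$ to $h$ with $(P\setminus\{h\})\cap D=\emptyset$ has length at least $\delta(v,h)$.

**Lemma 2.** *Every point of* HUB *has a 2-sample.*

*Proof.* Choose an overlay $(H,f)$ uniformly from the system, and then a random labeling with the marginals in (3c). Let $D$ be the image under $f$ of the vertices marked deleted. Let $\delta(v,h)$ be the value at $h$ of the label of $\tilde v$.

Each copy of $v$ is marked deleted with probability $y_v$, and there are at most two copies on average. This gives (S1). Property (S2) is (3e). Property (S3) follows from Lemma 1, since all copies of a vertex outside $D$ are intact. □

### 4.2. Local Repair

We take the union of several samples and then repair the failures. Sampling followed by alteration is a familiar method for covering problems (Srinivasan 2001, Varadarajan 2010). The difficulty here is that one vertex may lie on the hub paths of arbitrarily many others, so we cannot afford to repair entire paths. We repair a path only up to its first vertex that precedes its starting vertex in the order. Constraints (3f) then handle the rest.

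**Lemma 3.** *Suppose that $(x,y,u)$ satisfies (3f) and (3g), has $u^0_{vv}=1$ for all $v$, and has a $\kappa$-sample. For every $\gamma\in(0,1]$, there is a random set $D^*$ such that:*

1. *$\Pr[z\in D^*]\le\kappa(24\ln W+10)\,y_z/\gamma$ for every $z\in V$;*
2. *in every outcome, each pair $e$ joined by a short path in $G-D^*$ has $x_e>1-\gamma$.*

*Proof.* For $\rho\in(0,1)$, let $q_\rho(v,h)$ be the largest $s\in\{0,\dots,k,\infty\}$ with $\Pr[\delta(v,h)\ge s]\ge\rho$. By maximality and (S2),

$$q_\rho(v,h)\le s\le k\quad\Longrightarrow\quad u^s_{vh}>1-\rho. \tag{4}$$

Put

$$\theta=\frac\gamma6,\qquad\eta=\frac{\gamma}{6W},\qquad T=\left\lceil\frac{4\ln W}{\theta}\right\rceil,\qquad C(v)=\{z\in V\mid v\in\mathrm{Hub}(z)\}.$$

We build $D^*$ in three steps, using fresh randomness for every draw.

1. Add all vertices with $y_v>\gamma/3$.
2. Draw $T$ samples and add their sets. Call $v$ *good* if, for every $h\in\mathrm{Hub}(v)$, at least one of these samples has $\delta(v,h)\ge q_\theta(v,h)$. Otherwise call $v$ *bad*.
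3. For each bad $v$ and each $g\in\mathrm{Hub}(v)$, draw a sample conditioned on $\delta(v,g)\ge q_\eta(v,g)$. Call its set $D_{vg}$, and add $D_{vg}\cap C(v)$.

*Proof of the first assertion.* A vertex is bad with probability at most $W(1-\theta)^T\le W^{-3}$. The conditioning event in step 3 has probability at least $\eta$. So, given that $v$ is bad, $z\in D_{vg}$ with probability at most $\kappa y_z/\eta$. A vertex $z$ belongs to $C(v)$ for at most $W$ vertices $v$, each of which has at most $W$ hubs. Therefore

$$\Pr[z\in D^*]\le\left(\frac3\gamma+\kappa T+W^2\cdot W^{-3}\cdot\frac\kappa\eta\right)y_z\le\frac{3+\kappa(24\ln W+1)+6\kappa}{\gamma}\,y_z .$$

Since $\kappa\ge1$, this is at most the stated bound.

*Proof of the second assertion.* Fix an outcome. A *record* of a path is a vertex, other than the first, that is smaller in the order than all earlier vertices of the path. We claim that if $P$ is a hub path from $v$ to $h$ with length $s$, with $\ell$ records, and with $(P\setminus\{h\})\cap D^*=\emptyset$, then

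$$u^s_{vh}>1-\theta-\ell\eta. \tag{5}$$

The proof is by induction on $\ell$. If $\ell=0$, then $v=h$ and $u^0_{vv}=1$. So let $\ell\ge1$.

Suppose first that $v$ is good. Some sample from step 2 has $\delta(v,h)\ge q_\theta(v,h)$, and its set is contained in $D^*$. By (S3), $s\ge q_\theta(v,h)$. Then (4) gives $u^s_{vh}>1-\theta$, which implies (5).

Suppose next that $v$ is bad. Let $g$ be the first record of $P$. Split $P$ into a hub path $P_1$ from $v$ to $g$ and a hub path $P_2$ from $g$ to $h$, with lengths $s_1$ and $s_2$.

The least vertex of the short path $P_1\setminus\{g\}$ is $v$, so $P_1\setminus\{g\}\subseteq C(v)$. This set also avoids $D^*$, and hence it avoids all of $D_{vg}$. Applying (S3) to that sample gives $s_1\ge q_\eta(v,g)$. By (4),

$$u^{s_1}_{vg}>1-\eta.$$

The path $P_2$ has $\ell-1$ records, so by induction,

$$u^{s_2}_{gh}>1-\theta-(\ell-1)\eta.$$

Substituting both bounds in (3f) proves (5).

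Every record of a hub path from $v$ is a hub of $v$. Thus $\ell\le W$, and the right side of (5) is at least $1-\gamma/3$.

Now let $e=\{i,j\}$ be joined by a short path in $G-D^*$. Split this path at its least vertex $h$, and let $s$ be the length of the part from $i$ to $h$. By (5), and because $u$ is nondecreasing in its superscript, both $u^s_{ih}$ and $u^{k-s}_{jh}$ exceed $1-\gamma/3$. By step 1, $y_h\le\gamma/3$. Constraint (3g) gives $x_e>1-\gamma$. □

*Proof of Theorem 1.* The inclusion follows from Proposition 1 and (2). For the guarantee, apply Lemmas 2 and 3 to an optimal LP solution, with $\gamma=\varepsilon/(1+\varepsilon)$. Every outcome has objective value at most $c^Tx/(1-\gamma)=(1+\varepsilon)\,\mathrm{LP}(b)$. The expected deletion cost is at most $(1+1/\varepsilon)(48\ln W+20)\,b$, so some outcome costs no more than this. □

### 4.3. Graph Classes

*Proof of Theorem 2.* Constraints (3f) and (3g) number $O(nW^2k^2)$ and $O(|E^k|Wk)$, respectively. For (3c), we apply Fact 3 with $\Lambda=(k+2)^W$.

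(a) We may assume $r\ge4$. By Facts 1 and 2, both $W$ and $t$ are constant for fixed $r$ and $k$, and $\ln W=O(r\log k)$. Now apply Theorem 1.

(b) Fact 1 gives $W=O(k^3)$. Number the breadth-first layers of each component from zero. For $j\ge-1$, let $G_j$ be the subgraph induced by layers $2jk,\dots,2jk+4k-1$, and let $H$ be the disjoint union of the graphs $G_j$. Every vertex has two copies. For a vertex in layer $i$, take as root its copy in the $G_j$ with $2jk+k\le i<2jk+3k$. Paths with at most $k$ edges from this vertex stay in $G_j$, so $H$ alone is an overlay system.

Since $4k$ consecutive breadth-first layers of a planar graph induce a subgraph of treewidth $O(k)$ (Robertson and Seymour 1984), we have $\Lambda^{t+1}=2^{O(k^4\log k)}$. Now apply Theorem 1.

(c) Let $G$ have treewidth at most a constant $\tau$, and use $G$ as the only overlay. Every subgraph has a set of at most $\tau+1$ vertices whose removal leaves components with at most half of its vertices. Remove such a set from each component of $G$, give these vertices depth 1, and recurse on the remaining components. There are at most $L=\lfloor\log_2n\rfloor+1$ depths. Order the vertices by increasing depth.

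A hub path from $v$ to a hub of depth $d$ uses only vertices of depth at least $d$. It therefore stays in the component of $v$ in the subgraph induced by those vertices. That component has at most $\tau+1$ vertices of depth $d$. So $v$ has at most $\tau+1$ hubs of each depth, and $W\le(\tau+1)L$. Hence $\Lambda^{\tau+1}=n^{O(\log k)}$ and $\ln W=O(\log\log n)$.

(d) Keep the order and the overlay from (c), but write a separate copy of (3c)–(3e) for each depth $d$. In this copy, a label records only the mark and the values at hubs of depth $d$. The copies share the variables $y$, and $u^s_{vh}$ is defined by the copy for the depth of $h$. Constraints (3f)–(3h) are unchanged. In each copy, a vertex has at most $2(k+2)^{\tau+1}$ labels, so the total size is $(nk)^{O(1)}$.

Lemma 1 concerns one hub at a time, so the proof of Proposition 1 still applies. To obtain a sample, draw a labeling from each copy. Let $D$ be the union of their deleted sets, and read $\delta(v,h)$ from the copy for the depth of $h$. As in Lemma 2, this is an $L$-sample. Lemma 3 then gives $\beta=O(L\log W)=O(\log n\log\log n)$. □

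**Remark 3.** Suppose we fix $x_e=0$ for a prescribed set of pairs, drop the budget, and minimize $a^Ty$. This gives a relaxation of length-bounded node multicut. By Lemma 3 with $\gamma=1$, its integrality gap is $O(r\log k)$ on $K_r$-minor-free graphs, for any number of pairs.

## 5. Lower Bounds

### 5.1. The Thin, Path-Like, and Recursive Formulations

The construction uses chains of short and long routes, as do the gap examples for length-bounded cut of Baier et al. (2010) and Lee (2017).

*Proof of Theorem 3.* By (2), it suffices to consider $\mathrm{THIN}^{\uparrow_x}$. Put $r=\lceil(k-2)/5\rceil$ and $\sigma=k-2-4r$. Then $r-4\le\sigma\le r$, so $\sigma\ge(k-22)/5$.

A *cell* is a 5-cycle with an entry and an exit at distance two. Their common neighbor is called *cheap*. An *arm* is a chain of $r$ cells, in which each exit is the next entry, with $N$ leaves attached to the last exit. Take an even number $M$ of arms and identify their first entries. The resulting graph is outerplanar. Cheap vertices cost 1, all other vertices cost $kM$, and $b=M$.

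Call a pair of leaves from different arms a *cross pair*. A path joining a cross pair traverses $2r$ cells. Its length is $4r+2$ plus the number of cells in which it avoids the cheap vertex. So it is short exactly when it avoids at most $\sigma$ of them, and in that case it contains at least $r$ cheap vertices.

Set $y_v=1/r$ on the cheap vertices and $y_v=0$ elsewhere. Set $x_e=0$ on the cross pairs and $x_e=1$ elsewhere. This point satisfies (1) and the budget.

For part 1, take unit connection costs. For fixed $M$ and $N\to\infty$, our point shows that $\mathrm{LP}(b)\le(M/2+o(1))N^2$. A deletion set of cost at most $\sigma b/4$ contains only cheap vertices, and at least $M/2$ arms lose at most $\sigma/2$ vertices each. All cross pairs among these arms stay close. Hence

$$\mathrm{OPT}(\sigma b/4)\ge\binom{M/2}{2}N^2 .$$

The ratio of the two bounds tends to $(M-2)/4$, which exceeds $\alpha$ for large $M$.

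For part 2, take $M=2$ and $N=1$, so that $n=8r+3$. Give the only cross pair cost one, and give all other pairs cost zero. Then $\mathrm{LP}(2)=0$, while $\mathrm{OPT}(\sigma)=1$. So every guarantee has $\beta>\sigma/2=\Omega(n)$. □

### 5.2. Arbitrary Formulations

We reduce from the following unconditional lower bound.

**Fact 4 (Bazzi et al. 2019).** Fix $q\ge2$ and $\rho<q$. There is a family of $q$-uniform hypergraphs for which every LP relaxation of vertex cover that has weight-independent constraints and integrality gap at most $\rho$ for all nonnegative weights has superpolynomial size. Auxiliary variables are allowed.

The reduction uses a random sparse blow-up to remove short cycles, a standard device (see Feder and Vardi 1998).

*Proof of Theorem 4.* Put $q=k+1$, and choose $\varepsilon\in(0,1)$ with $\beta/(1-\varepsilon)<q$. Let $F$ be a $q$-uniform hypergraph with $M\ge1$ hyperedges. Put $d=16q/\varepsilon^q$ and $N=\lceil4q(Mqd)^q\rceil$.

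Replace each vertex of $F$ by a *cloud* of $N$ vertices. A *transversal* consists of one vertex from each of the $q$ clouds of a hyperedge. A *box* consists of a subset of size at least $\varepsilon N$ from each of the $q$ clouds of a hyperedge. Select each transversal independently with probability $d/N^{q-1}$.

The expected number of selected transversals in a box is at least $16qN$. By the Chernoff bound, there are fewer than $8qN$ with probability at most $e^{-2qN}$. There are at most $M2^{qN}$ boxes. So, with probability greater than $1/2$, every box contains at least $8qN$ selected transversals.

Consider the incidence graph between vertices and selected transversals. Its expected number of cycles of length $2j$ is at most

$$M^j\,(qN)^j\,N^{(q-2)j}\,(d/N^{q-1})^j=(Mqd)^j .$$

Here the first three factors count the hyperedges, the vertices on the cycle, and the remaining vertices of the transversals. The sum over $2\le j\le q$ is at most $N/4$. By Markov's inequality, there are fewer than $N$ such cycles with probability at least $3/4$.

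Fix a selection with both properties, and discard one transversal from each such cycle. Every box still contains a transversal, and the incidence graph now has no cycle of length at most $2q$.

Join the vertices of each remaining transversal by a path with $k$ edges, and call its two ends a *demand*. Let $G$ consist of all cloud vertices and these paths. Its size is polynomial in that of $F$.

The path of a transversal $Z$ is the only short path between its ends. Any other short path would contain a subpath that joins two distinct vertices of $Z$ using only edges of other transversals. Together with $Z$, this would give a cycle of length at most $2k+2=2q$ in the incidence graph.

Suppose a formulation for $G$ has an $(\alpha,\beta)$-guarantee. Add the equations $x_e=0$ for all demands, and let $\bar y_v$ be the average of $y$ over the cloud of $v$. The feasible vectors $\bar y$ form a relaxation of vertex cover for $F$, because deleting the clouds of a cover separates every demand.

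Take weights $\omega\ge0$ and a feasible $\bar y$. Give each vertex in the cloud of $v$ the deletion cost $\omega_v/N$. Let $b=\omega^T\bar y$, and let $c$ be the indicator vector of the demands. Then $\mathrm{LP}(b)=0$, so some set $D$ of cost at most $\beta b$ meets the path of every demand.

Let $S$ consist of the vertices of $F$ whose clouds have fewer than $\varepsilon N$ vertices outside $D$. If $S$ missed a hyperedge, then $G-D$ would contain a box, and hence the path of a demand. So $S$ is a vertex cover, and its weight is at most $\beta b/(1-\varepsilon)$. The relaxation thus has integrality gap at most $\beta/(1-\varepsilon)<q$, and Fact 4 applies.

For the statement about stars, let $F$ be a graph. Let $G$ be the star whose leaves are the vertices of $F$, and let the demands be the edges of $F$. Add the equations $x_e=0$ for all demands, and fix $y=0$ at the center. The projection onto the leaves is a relaxation of vertex cover. Given leaf weights and a feasible point of weight $b$, give the center a cost greater than $\beta b$. The guarantee then yields a vertex cover of weight at most $\beta b$. Now apply Fact 4 with $q=2$. □

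## 6. Conclusion and Future Work

Under hop-based distances, the common bound of the thin, path-like, and recursive formulations has a budget factor linear in $k$. On general graphs, no cost-independent linear formulation of polynomial size goes below $k+1$. On graphs that exclude a fixed minor, the hub formulation reduces the factor to $O(\log k)$, at polynomial size for fixed $k$.

These results are asymptotic. The constants are large, the size grows quickly with $k$, and we have not run experiments. It remains to be seen whether a small part of constraints (3c) gives useful cuts on road networks.

Two theoretical questions are also open. First, for planar graphs and fixed $k\ge2$, the best budget factor at polynomial size lies between 2 and $O(\log k)$, and we do not know whether it is bounded independently of $k$. Second, we do not know whether a factor $o(k)$ can be achieved on planar graphs with size polynomial in both $n$ and $k$.
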